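# A Short Proof of the Regret Bound of Sketched Follow-The-Regularized-Leader

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketched Follow-The-Regularized-Leader (SFTRL), due to Luo et al. (KDD 2018), trains a factorization machine online while storing only two low-rank sketches of the past gradients. Its main guarantee bounds the regret by the usual FTRL bound plus a term governed by the spectral tails of the gradients. We prove this guarantee from one trace inequality and one difference of squares, by charging the error of each sketch update to the following round. The proof needs no extra assumption and lowers the coefficient of the gradient term from $2\eta$ to $\eta/2$. An example shows that the coefficient of the sketching term is optimal. It also shows that an intermediate theorem of the original analysis, which charges each error to its own round, is false.

**KEYWORDS:** Factorization Machine; Online Convex Optimization; Frequent Directions; Regret

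## 1 INTRODUCTION

A factorization machine (FM) [10] models the pairwise interactions of $d$ features. Its convex formulation has order $d^2$ parameters, which makes Follow-The-Regularized-Leader (FTRL) costly in high dimension. Luo, Zhang, Zhang, Zhu, Zhang and Pei [9] reduce this cost by keeping one Frequent Directions (FD) sketch [6] for the positive gradients and another for the negative ones. Their main theorem [9, Theorem 4] bounds the regret of the resulting algorithm, SFTRL.

The only earlier argument for this theorem that we know is the one in [9]. It views SFTRL as FTRL with perturbed gradients and has three parts: a be-the-leader induction, a stability estimate from strong convexity and Cauchy–Schwarz, and an FD error bound quoted from [3]. Liberty [7] has since shortened the proof of the FD bound. However, the stability estimate requires each perturbed gradient to be no longer than the true gradient, and this can fail.

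We replace the first two parts by a single identity, which never involves the length of a perturbed gradient. The current parameter differs from the previous gradient step by a sketching error, and from the next gradient step by a gradient. Comparing the squared distances of these two steps to the comparator gives the regret bound. For the third part we reproduce Liberty's argument in full, so the proof uses only convexity and elementary linear algebra.

Section 2 fixes the setting, and Section 3 writes SFTRL as a recursion. The proof is in Section 4. Section 5 gives the example, Section 6 discusses earlier work, and Section 7 concludes.

## 2 PRELIMINARIES

### 2.1 Notations

We write $\langle \mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Expanding $\mathbf B$ in its singular value decomposition gives $\langle \mathbf A,\mathbf B\rangle\le\|\mathbf A\|_2\|\mathbf B\|_*$.

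Singular values are listed in decreasing order and may be zero. If $\mathbf w_1,\dots,\mathbf w_k$ are the leading orthonormal right singular vectors of $\mathbf A$, its rank-$k$ truncation is $\mathbf A_{[k]}=\mathbf A\sum_{i\le k}\mathbf w_i\mathbf w_i^\top$.

### 2.2 Online Factorization Machine

In round $t=1,\dots,T$, the learner chooses $\mathbf\Theta_t\in\mathbb R^{(d+1)\times(d+1)}$ and pays $f_t(\mathbf\Theta_t)$, where

$$f_t(\mathbf\Theta)=\phi_t(\hat{\mathbf a}_t^\top\mathbf\Theta\hat{\mathbf a}_t),\qquad \hat{\mathbf a}_t=[\mathbf a_t^\top,1]^\top,\quad \mathbf a_t\in\mathbb R^d,$$

and $\phi_t:\mathbb R\to\mathbb R$ is convex. Let $q_t$ be the derivative, or any subderivative, of $\phi_t$ at $\hat{\mathbf a}_t^\top\mathbf\Theta_t\hat{\mathbf a}_t$. The gradient is $\nabla_t=q_t\hat{\mathbf a}_t\hat{\mathbf a}_t^\top$, and convexity gives $f_t(\mathbf\Theta_t)-f_t(\mathbf\Phi)\le\langle\nabla_t,\mathbf\Theta_t-\mathbf\Phi\rangle$ for every $\mathbf\Phi$. The regret against $\mathbf\Phi$ is

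$$\mathrm{Regret}_T(\mathbf\Phi)=\sum_{t=1}^T\big(f_t(\mathbf\Theta_t)-f_t(\mathbf\Phi)\big).$$

### 2.3 The Regret Bound

Let the sign $s_t$ be $+$ if $q_t>0$ and $-$ otherwise. For each sign $s$, let $\mathbf M^s$ be any matrix with $(\mathbf M^s)^\top\mathbf M^s=\sum_{t:s_t=s}s\nabla_t$. For a sketch size $m$ and an integer $0\le k<m$, put

$$\Delta_k=\frac{\|\mathbf M^+-\mathbf M^+_{[k]}\|_F^2+\|\mathbf M^--\mathbf M^-_{[k]}\|_F^2}{m-k}.$$

Let $R(\mathbf\Theta)=\frac12\|\mathbf\Theta\|_F^2$, and let $\mathbf\Theta_*$ minimize $\sum_t f_t$. Theorem 4 of [9] states that SFTRL with step size $\eta>0$ satisfies

$$\mathrm{Regret}_T(\mathbf\Theta_*)\le 2\eta\sum_{t=1}^T\|\nabla_t\|_F^2+\frac{R(\mathbf\Theta_*)-R(\mathbf\Theta_1)}{\eta}+\Delta_k\max_{1\le t\le T}\|\mathbf\Theta_t-\mathbf\Theta_*\|_*. \tag{1}$$

## 3 METHODOLOGY

### 3.1 The SFTRL Algorithm

The following is Algorithm 4 of [9], with its quadratic minimization solved explicitly in step 4.

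**Algorithm 1 (SFTRL).** Start with $\mathbf\Theta_1=\mathbf 0$ and $\mathbf B_0^+=\mathbf B_0^-=\mathbf 0\in\mathbb R^{(m-1)\times(d+1)}$. For $t=1,\dots,T$:

1. Play $\mathbf\Theta_t$, compute $q_t$, and let $s=s_t$.
2. Append the row $\sqrt{|q_t|}\,\hat{\mathbf a}_t^\top$ to $\mathbf B^s_{t-1}$. Let the resulting matrix $\widehat{\mathbf B}_t$ have singular values $\sigma_1\ge\dots\ge\sigma_m$ and right singular vectors $\mathbf v_1,\dots,\mathbf v_m$.
3. Let $\mathbf B_t^s$ have the rows $\sqrt{\sigma_i^2-\sigma_m^2}\,\mathbf v_i^\top$ for $i<m$. Leave the other sketch unchanged.
4. Set $\mathbf\Theta_{t+1}=-\eta\big((\mathbf B_t^+)^\top\mathbf B_t^+-(\mathbf B_t^-)^\top\mathbf B_t^-\big)$.

### 3.2 SFTRL as a Recursion

In round $t$, let $\delta_t=\sigma_m^2$, and let $\mathbf P_t=\sum_{i\le m}\mathbf v_i\mathbf v_i^\top$, an orthogonal projector of rank $m$. Steps 2 and 3 say that, for $s=s_t$,

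$$(\mathbf B_t^s)^\top\mathbf B_t^s=\widehat{\mathbf B}_t^\top\widehat{\mathbf B}_t-\delta_t\mathbf P_t=(\mathbf B_{t-1}^s)^\top\mathbf B_{t-1}^s+s\nabla_t-\delta_t\mathbf P_t. \tag{2}$$

Define the sketching error $\mathbf E_t=s_t\delta_t\mathbf P_t$. Step 4 then becomes

$$\mathbf\Theta_{t+1}-\eta\mathbf E_t=\mathbf\Theta_t-\eta\nabla_t,\qquad \|\mathbf E_t\|_2=\delta_t. \tag{3}$$

This description takes $m\le d+1$. A larger sketch discards nothing, so (3) and Lemma 1 below hold trivially with $\delta_t=0$ and $\mathbf E_t=\mathbf 0$.

## 4 THEORETICAL ANALYSIS

We begin with the total sketching error. The bound is known [3, 4], and the proof is Liberty's [7], applied to each sketch.

**Lemma 1.** *For every $0\le k<m$, we have $\sum_{t=1}^T\delta_t\le\Delta_k$.*

*Proof.* Fix a sign $s$. Summing (2) over the rounds with that sign gives

$$\sum_{t:s_t=s}\delta_t\mathbf P_t=(\mathbf M^s)^\top\mathbf M^s-(\mathbf B_T^s)^\top\mathbf B_T^s.$$

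Let $\mathbf Q=\mathbf I-\sum_{i\le k}\mathbf w_i\mathbf w_i^\top$, where the $\mathbf w_i$ are the leading right singular vectors of $\mathbf M^s$. Then $\langle\mathbf P_t,\mathbf Q\rangle=m-\sum_{i\le k}\|\mathbf P_t\mathbf w_i\|^2\ge m-k$. Taking the inner product of the display with the projector $\mathbf Q$ yields

$$(m-k)\sum_{t:s_t=s}\delta_t\le\|\mathbf M^s\mathbf Q\|_F^2-\|\mathbf B_T^s\mathbf Q\|_F^2\le\|\mathbf M^s-\mathbf M^s_{[k]}\|_F^2.$$

Add the inequalities for the two signs. □

**Theorem 1.** *For every $\eta>0$, $0\le k<m$ and $\mathbf\Phi\in\mathbb R^{(d+1)\times(d+1)}$, Algorithm 1 satisfies*

$$\mathrm{Regret}_T(\mathbf\Phi)\le\frac\eta2\sum_{t=1}^T\|\nabla_t\|_F^2+\frac{\|\mathbf\Phi\|_F^2}{2\eta}+\Delta_k\max_{1\le t\le T}\|\mathbf\Theta_t-\mathbf\Phi\|_*.$$

*In particular, taking $\mathbf\Phi=\mathbf\Theta_*$ gives (1).*

*Proof.* Set $\mathbf E_0=\mathbf 0$ and $\delta_0=0$, and define

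$$\mathbf X_t=\mathbf\Theta_t-\mathbf\Phi,\qquad \psi_t=\|\mathbf X_t-\eta\mathbf E_{t-1}\|_F^2.$$

By (3), $\psi_{t+1}=\|\mathbf X_t-\eta\nabla_t\|_F^2$. Expanding the two squares gives

$$\psi_t-\psi_{t+1}=2\eta\langle\nabla_t-\mathbf E_{t-1},\mathbf X_t\rangle+\eta^2\|\mathbf E_{t-1}\|_F^2-\eta^2\|\nabla_t\|_F^2. \tag{4}$$

Drop the nonnegative term $\eta^2\|\mathbf E_{t-1}\|_F^2$, and use $\langle\mathbf E_{t-1},\mathbf X_t\rangle\le\delta_{t-1}\|\mathbf X_t\|_*$. Together with convexity, this gives

$$f_t(\mathbf\Theta_t)-f_t(\mathbf\Phi)\le\langle\nabla_t,\mathbf X_t\rangle\le\frac\eta2\|\nabla_t\|_F^2+\frac{\psi_t-\psi_{t+1}}{2\eta}+\delta_{t-1}\|\mathbf X_t\|_*.$$

Sum over $t=1,\dots,T$, using $\psi_1=\|\mathbf\Phi\|_F^2$, $\psi_{T+1}\ge0$ and Lemma 1. □

To tune the step size, suppose that $\|\nabla_t\|_F^2\le D_G$, $R(\mathbf\Theta_*)\le D_R$ and $\|\mathbf\Theta_t-\mathbf\Theta_*\|_*\le D_{\mathbf\Theta}$ for all $t$. With $\eta=\sqrt{2D_R/(D_GT)}$, Theorem 1 gives

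$$\mathrm{Regret}_T(\mathbf\Theta_*)\le\sqrt{2D_GD_RT}+D_{\mathbf\Theta}\Delta_k.$$

The proof also covers the doubling-space variant of [9], in which rows accumulate until a sketch has $2m$ of them. A shrinking round then removes $\mathbf L_t=\sum_i\min(\sigma_i^2,\delta_t)\mathbf v_i\mathbf v_i^\top$, and the other rounds have $\mathbf L_t=\mathbf 0$ and $\delta_t=0$. Since $\mathbf L_t\succeq\delta_t\mathbf P_t$ and $\|\mathbf L_t\|_2=\delta_t$, both proofs hold with $\mathbf L_t$ in place of $\delta_t\mathbf P_t$.

## 5 EXAMPLES

This section is not needed for the proof. It uses one family of streams to test the sharpness of Theorem 1 and the role of the one-round shift in (4).

### 5.1 Setup

Let $d+1=m\ge2$ and $0<\eta\le1$. Let $\mathbf u_1,\dots,\mathbf u_m$ be the columns of an orthogonal matrix whose last row has all entries $1/\sqrt m$. To *present $\mathbf u_j$ with weight $w$* is to take $\hat{\mathbf a}_t=\sqrt m\,\mathbf u_j$ and the hinge loss $\phi_t(z)=w\max(1-z/m,0)$. Then

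$$f_t(\mathbf\Theta)=w\max(1-\mathbf u_j^\top\mathbf\Theta\mathbf u_j,\,0).$$

The identity matrix has zero loss, so we may take $\mathbf\Theta_*=\mathbf I$. Also, $\nabla_t=-w\mathbf u_j\mathbf u_j^\top$ whenever $\mathbf u_j^\top\mathbf\Theta_t\mathbf u_j<1$.

A *cycle* presents each of $\mathbf u_1,\dots,\mathbf u_{m-1}$ for $n$ consecutive rounds with weight $1/n$, and then presents $\mathbf u_m$ once with weight $1$. The stream consists of $N$ cycles.

Suppose a cycle starts with zero sketches. Before its last round, $\widehat{\mathbf B}_t$ has rank below $m$, so $\mathbf E_t=\mathbf 0$. During the $n$ presentations of $\mathbf u_j$, the values of $\mathbf u_j^\top\mathbf\Theta_t\mathbf u_j$ are therefore $0,\eta/n,\dots,\eta(n-1)/n$, all below $1$. In the last round,

$$\mathbf\Theta_t=\eta(\mathbf I-\mathbf u_m\mathbf u_m^\top),\quad \nabla_t=-\mathbf u_m\mathbf u_m^\top,\quad \widehat{\mathbf B}_t^\top\widehat{\mathbf B}_t=\mathbf I,\quad \mathbf E_t=-\mathbf I. \tag{5}$$

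Both sketches are then zero again, so all cycles are identical. Summing over the stream gives

$$\mathrm{Regret}_T(\mathbf I)=N\Big(m-\frac{\eta(m-1)(n-1)}{2n}\Big),\qquad \sum_{t=1}^T\|\nabla_t\|_F^2=N\Big(1+\frac{m-1}{n}\Big). \tag{6}$$

Moreover, $\mathbf M^+=\mathbf 0$ and $(\mathbf M^-)^\top\mathbf M^-=N\mathbf I$, so $\Delta_k=N$ for every $k<m$. Since $\mathbf 0\preceq\mathbf\Theta_t\preceq\mathbf I$ and $\mathbf\Theta_1=\mathbf 0$, the largest distance from $\mathbf\Theta_t$ to $\mathbf I$ is $m$ in nuclear norm and $\sqrt m$ in Frobenius norm.

### 5.2 Sharpness of the Sketching Term

Take $n=1$, so that $T=Nm$, and let $\eta=T^{-1/2}$. The regret and the last term of Theorem 1 both equal $T$, while the other two terms sum to $(m+1)\sqrt T/2$. Letting $N\to\infty$ shows that the last term cannot be multiplied by any constant below $1$.

For the same reason, its nuclear norm cannot be replaced by the Frobenius norm. The discussion following Theorem 4 in [9] prints $D_{\mathbf\Theta}$ as a Frobenius bound. It must be read as a nuclear bound, as in the theorem itself.

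### 5.3 Charging Each Error to Its Own Round

The argument in [9] derives (1) from its Theorem 3, which asserts that

$$\mathrm{Regret}_T(\mathbf\Theta_*)\le2\eta\sum_{t=1}^T\|\nabla_t\|_F^2+\frac{R(\mathbf\Theta_*)}{\eta}+\sum_{t=1}^T\langle\tilde\nabla_t,\mathbf\Theta_t-\mathbf\Theta_*\rangle. \tag{7}$$

There $\tilde\nabla_t$ is defined as $-\mathbf E_t$ and used as $\mathbf E_t$. The assertion fails with either sign.

Take $m=10$, $n=9$ and $\eta=1$. By (6), the regret is $6N$. By (5) and (6), the right side of (7) is $4N+5\pm N$, which is smaller as soon as $N\ge6$.

The faulty step is the inequality $\|\nabla_t-\tilde\nabla_t\|_F^2\le\|\nabla_t\|_F^2$ in equation (16) of [9]. In the round described by (5), its left side is at least $m-1$ and its right side is $1$. Theorem 1 shows that the final bound (1) is nevertheless correct.

## 6 RELATED WORK

The algorithm and the statement (1) are due to Luo et al. [9]. Liberty [6] introduced FD, and its spectral-tail guarantee comes from Ghashami and Phillips [4] and Ghashami et al. [3]. The projector argument in Lemma 1 is from Liberty's later note [7]. FD has also been used to compress the preconditioner of second-order online methods [8]. In that setting the parameter itself is stored exactly, whereas SFTRL compresses it.

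Telescoping the squared distance to a comparator is Zinkevich's analysis of online gradient descent [11]. Evaluating a shrinkage step at the iterate it produces is also an established idea. It appears in the truncated gradient analysis of Langford, Li and Zhang [5], which is the closest precedent for (4), and in forward-backward splitting [2] and composite mirror descent [1]. In those works the shrinkage comes from a prescribed truncation rule or penalty. Our contribution is to observe that the same accounting suits the signed, data-dependent errors of SFTRL, where it replaces the whole FTRL argument and avoids the false inequality (7).

## 7 CONCLUSION

The regret bound of SFTRL follows from the recursion (3), the trace estimate in Lemma 1 and the identity (4). The resulting bound holds against every comparator, its gradient term is four times smaller than the one originally stated, and the coefficient of its sketching term is optimal.
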